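\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PO}{\mathbb{P}_\Omega}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{Minimax Rates of Distributed Stochastic Convex Optimization under Heavy-Tailed Noises for Every Communication Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a group of agents can minimize a common convex objective when the gradient noise has a bounded moment of order $\delta\in(1,2]$. The communication pattern is arbitrary: links may be directed, delayed or time-varying, agents may run at different speeds, and no server is assumed. Earlier optimality results treat particular families of patterns. Here one formula is obtained for all patterns, for both Lipschitz and smooth objectives. For $\delta=2$, the dimension-free minimax error is found up to absolute constants. It is governed by the quorum depth of the pattern and is attained by an averaging method that needs no knowledge of the network. For $\delta<2$, the minimax error is found up to logarithmic factors. It is attained by a method that interleaves small and large batches and uses the large ones to re-estimate past gradients. Three examples show that a one-way ring can match a server, that reordering the same batches can change the convergence exponent, and that the logarithmic gap in the known complexity of intermittent communication can be removed.
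\end{abstract}

\section{Introduction}

In distributed optimization, several agents query gradients and pass on what they learn. Their accuracy depends on the number of queries and also on which answers are available when each query is chosen. In a real network, this communication pattern is shaped by one-way links, delays, link failures and unequal computing speeds.

The gradients are usually noisy, and in learning problems the noise can be heavy-tailed \cite{zhang}. Sun, Zhang, Chen and Yu \cite{sun} showed that such noise can be handled without a server. Their method combines consensus with clipping on a strongly connected graph and converges with probability 1. For convex objectives on a bounded set, its guaranteed error after $T$ rounds is roughly $T^{-(\delta-1)/(2\delta)}$, and the bound grows with the number of agents. Later work gave high-probability bounds \cite{yang} and optimal or nearly optimal rates for smooth nonconvex problems \cite{wang,armacki,wu}. For convex problems, a basic question remains: what is the best accuracy that a given communication pattern allows?

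Even for bounded variance, the answer has been found one family at a time. Woodworth et al. \cite{graph} described a general pattern by an oracle graph and proved lower bounds in terms of its depth and size. Such bounds are tight for layer and delay graphs \cite{thesis}, but not in general. Intermittent communication among $N$ agents was settled in \cite{inter} up to a factor $\log^2N$. Parallel workers with unequal speeds were treated in \cite{rennala,dynamics}. Static networks with delays were treated in \cite{fragile}, where the lower bound for a common nonconvex objective is tight up to $\log N$. Gossip methods for smooth convex problems were analyzed through the spectral gap in \cite{kluger}.

In this work, we answer the question for every oracle graph when the agents sample a common objective. The contributions are as follows.

1) For $\delta=2$, we determine the minimax error of every oracle graph up to absolute constants. The relevant quantity is obtained from the recursive definition of depth by replacing ``largest'' with ``$m$-th largest''. The lower bound holds for all randomized algorithms. As a special case, it closes the gap left in \cite{inter}.

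2) For every $\delta\in(1,2)$, we determine the minimax error of every oracle graph up to logarithmic factors. The answer depends on the order in which small and large batches are available. Two graphs with the same depth and size, and with comparable rates for $\delta=2$, can have polynomially different rates for $\delta<2$.

3) We design two serverless methods that attain these rates. The first has parameters that depend on the target accuracy and not on the graph.

Several ingredients come from earlier work. Both methods use the accelerated step of \cite{lan,universal}. Advancing after a quorum of messages is familiar in asynchronous computing \cite{attiya}. Dyadic estimates of partial sums appear in private computation \cite{dwork,asi}, and our robust mean is the median of means of \cite{ny,hsu}. The lower bounds build on Nemirovski's function \cite{parallel}, its local smoothing \cite{guzman}, random rotations \cite{rotation}, and oracles that reveal a coordinate with small probability \cite{arjevani,inter}. The main new steps are a hard function that needs a full quorum of queries to pass each stage, an induction in which estimation errors enter only through their squares, and a reduction of an arbitrary graph to a chain of batches.

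\textbf{Notations}: $\Vert\cdot\Vert$ is the Euclidean norm, $\PO[\cdot]$ is the projection onto $\Omega$, and $\mathbf 1[\cdot]$ is an indicator. We put $q=\delta/(\delta-1)\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants, and $\tilde\Theta,\tilde\Omega$ hide logarithmic factors. A positive number divided by zero is $+\infty$. For an integer $k\geq1$, $w_k$ is the largest power of two dividing $k$. Thus $(w_k)=(1,2,1,4,1,2,1,8,\dots)$ is the ruler sequence.

\section{Problem Formulation}

A group of agents cooperates to solve
\begin{equation}
\min_{\theta\in\Omega}f(\theta),\label{problem}
\end{equation}
where $\Omega\subset\R^n$ is closed and convex and $0\in\Omega$.

\begin{assumption}\label{as1}
The function $f:\R^n\to\R$ is convex and differentiable, $\Vert\nabla f\Vert\le G$, and $\nabla f$ is $L$-Lipschitz. Problem \eqref{problem} has a solution $\theta^*$ with $\Vert\theta^*\Vert\le D$. Here $G,L,D>0$, and one of $G,L$ may be infinite.
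\end{assumption}

\begin{assumption}\label{as2}
An oracle call $v$ at a point $x_v$ returns $g_v=g(x_v,\omega_v)$, where the seeds $\omega_v$ are independent and identically distributed. For some $\nu>0$, $\delta\in(1,2]$ and all $x$,
\[
\E[g(x,\omega)]=\nabla f(x),\quad \E\Vert g(x,\omega)-\nabla f(x)\Vert^\delta\le\nu^\delta .
\]
\end{assumption}

Following \cite{graph}, an \emph{oracle graph} is a set $\V$ of $M\ge1$ calls with a strict partial order $\prec$. The relation $u\prec v$ means that the answer to $u$ can reach the agent making call $v$ in time. We then call $u$ a predecessor of $v$. For instance, let $N$ agents make one call per round on a time-varying directed network. Then $(i,t)\prec(j,t')$ when $t<t'$ and a message leaving agent $i$ after round $t$ can reach agent $j$ before round $t'$.

An algorithm chooses each $x_v\in\R^n$ as a measurable function of shared randomness and of $\{(x_u,g_u):u\prec v\}$. Its output $\hat x\in\Omega$ may depend on all calls. To study the output of one agent at one time, take $\V$ to be the calls that can have reached it. The minimax error is
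\[
\mathcal R(\V)=\sup_{n,\Omega}\ \inf_{\text{algorithms}}\ \sup_{f,g}\ \E[f(\hat x)-f(\theta^*)],
\]
where $f,g$ satisfy Assumptions \ref{as1} and \ref{as2}. We write
\[
\ep_K=\min\Big\{\frac{GD}{\sqrt K},\frac{LD^2}{K^2}\Big\}
\]
for the classical rate of $K$ sequential noiseless calls.

\begin{remark}
As in \cite{graph,inter}, the objective is common to all agents, and neither the dimension nor the message size is restricted. The model of \cite{sun} also permits different local objectives and dependent noises. Our lower bounds apply to that model too, but we do not claim that they are tight for it. As in \cite{sun,inter}, $g(\cdot,\omega)$ need not be the gradient of a convex function.
\end{remark}

\section{Main Results}

We first describe the two methods and the structures that they use. We then show that each structure is both sufficient and necessary for a given accuracy. The minimax rates follow.

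\subsection{Algorithm Design}

Both methods use $\alpha_k=2/(k+1)$ and a parameter $\beta>0$.

\emph{1) The quorum method.} Fix an integer $m\ge1$. Define the level of a call recursively by
\[
\lambda(v)=1+\text{the $m$-th largest of }(\lambda(u))_{u\prec v}.
\]
Repeated values are counted, and the $m$-th largest of fewer than $m$ numbers is $0$. The \emph{quorum depth} $Q_m$ is the $m$-th largest level in $\V$. In particular, $Q_1$ is the usual depth.

Suppose a set of calls contains all predecessors of its members and has $m$ calls of level at least $k\geq 1$. List these calls in an order compatible with $\prec$. Each of the first $m$ has fewer than $m$ predecessors of level at least $k$, so it has level exactly $k$. Hence every call of level $k+1$ has $m$ predecessors of level $k$. Fix $m$ of them, independently of the seeds, as its \emph{parents}.

Let $K\le Q_m$. Each call $v$ of level $k\le K$ holds a pair $(y_v,z_v)$ and queries
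\[
x_v=(1-\alpha_k)y_v+\alpha_kz_v .
\]
At level $1$, $y_v=z_v=0$. At level $k+1$,
\begin{equation}
z_v=\PO\Big[\bar z-\frac k\beta\bar g\Big],\quad y_v=(1-\alpha_k)\bar y+\alpha_kz_v,\label{quorum}
\end{equation}
where bars denote averages over the parents of $v$. The output is the vector $y$ obtained by applying \eqref{quorum} to $m$ calls of level $K$. Calls of the same level need not agree on a point.

\emph{2) The ruler method.} For sets of calls, write $B\prec B'$ if $u\prec v$ for all $u\in B$, $v\in B'$. Let $K$ be a power of two and $\mu>0$. A \emph{$(K,\mu)$-ruler chain} is a sequence of batches
\[
B_1\prec B_2\prec\dots\prec B_K,\qquad |B_k|\ge\mu w_k^{q/2}.
\]
Let $\mu_K$ be the largest $\mu$ for which $\V$ contains such a chain, with $\mu_K=0$ if there is none.

Given five vectors, consider around each of them the smallest closed ball containing three of the five. Their \emph{median} is the center of a smallest such ball.

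The method performs $K=2^J$ iterations on an $(8K,\mu)$-ruler chain. Put $y_0=z_0=0$ and $\beta_j=\beta(1+j/(J+1))$. Iteration $k$ starts from
\[
x_k=(1-\alpha_k)y_{k-1}+\alpha_kz_{k-1}
\]
and estimates the two vectors
\[
s_k=k\nabla f(x_k),\qquad S_k=\sum_{t=k-w_k+1}^{k}s_t .
\]

To estimate $s_k$, draw five groups of $\lceil\mu\rceil$ samples at $x_k$. Let $\hat s_k$ be $k$ times the median of the five sample means.

To estimate $S_k$, put $n_k=\lfloor\mu w_k^{q/2-1}\rfloor$. For each $i\in\{1,\dots,5\}$ and each $t\in(k-w_k,k]$, let $\bar g^{\,i}_t$ be the mean of $n_k$ new samples at $x_t$. If $n_k=0$, use instead the $i$-th sample mean computed for $\hat s_t$. Let $\hat S_k$ be the median of the five vectors $\sum_t t\bar g_t^{\,i}$.

With $w_k=2^j$, the update is
\begin{align}
p_k&=\PO[z_{k-1}-\hat s_k/\beta],\notag\\
y_k&=(1-\alpha_k)y_{k-1}+\alpha_kp_k,\label{ruler}\\
z_k&=\PO[z_{k-w_k}-\hat S_k/\beta_{j+1}].\notag
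\end{align}
The output is $y_K$. The last line of \eqref{ruler} goes back $w_k$ iterations and replaces them by one step with a new estimate.

The five groups for $\hat s_k$ fit into $B_{8k-7},\dots,B_{8k-3}$. The $5w_kn_k$ new samples fit into $B_{8k}$, whose size is at least $8\mu w_k^{q/2}$. All these calls see the answers from earlier iterations, so each can compute its own query point.

\subsection{Convergence Analysis}

Assumptions \ref{as1} and \ref{as2} are in force from now on.

\begin{theorem}\label{th1}
Let $\delta=2$, and let $m,K\ge1$ be integers.

(a) Suppose $Q_m\ge K$. Put $\ep=\max\{\ep_K,\nu D/\sqrt{mK}\}$ and $\beta=4\ep K^2/D^2$. Then the quorum method satisfies
\[
\E[f(\hat x)-f(\theta^*)]\le7\ep .
\]

(b) Suppose $Q_m<K$. Then
\[
\mathcal R(\V)\ge\frac1{200}\min\Big\{\ep_K,\frac{\nu D}{\sqrt{(m-1)K}}\Big\}.
\]
\end{theorem}
\begin{proof} See Appendices \ref{ap1} and \ref{ap4}. \end{proof}

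\begin{theorem}\label{th2}
Let $\delta\in(1,2]$, $K=2^J$ and $\mu>0$.

(a) Suppose $\V$ contains an $(8K,\mu)$-ruler chain. Put
\[
\ep=\max\Big\{\ep_K,\frac{(J+1)\nu D}{\mu^{1/q}\sqrt K}\Big\},\qquad\beta=\frac{4\ep K^2}{D^2}.
\]
Then the ruler method satisfies $\E[f(y_K)-f(\theta^*)]\le C\ep$.

(b) Suppose $\V$ contains no $(K,\mu)$-ruler chain. Then
\[
\mathcal R(\V)\ge\frac{c}{(J+1)\log^2(2M)}\min\Big\{\ep_K,\frac{\nu D}{\mu^{1/q}\sqrt K}\Big\}.
\]
\end{theorem}
\begin{proof} See Appendices \ref{ap2} and \ref{ap5}. \end{proof}

Both lower bounds hold with $\Omega=\R^n$, and also with $\Omega$ equal to the ball of radius $D$, for all sufficiently large $n$.

\subsection{Minimax Rate}

We assume that the noise left after pooling all $M$ calls does not exceed the scale of the gradient:
\begin{equation}
\nu M^{-1/q}\le\min\{G,LD\}.\label{nondeg}
\end{equation}

\begin{theorem}\label{th3}
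Let $\V$ be any oracle graph, and suppose \eqref{nondeg} holds.

(a) If $\delta=2$, then
\begin{equation}
\mathcal R(\V)\asymp\min_{1\le m\le M}\Big\{\ep_{Q_m}+\frac{\nu D}{\sqrt{mQ_m}}\Big\}.\label{rate2}
\end{equation}

(b) For any $\delta\in(1,2]$, put
\begin{equation}
\mathcal E(\V)=\min_{K\in\{1,2,4,\dots\}}\Big\{\ep_K+\frac{\nu D}{\mu_K^{1/q}\sqrt K}\Big\}.\label{rated}
\end{equation}
Then
\[
\frac{c\,\mathcal E(\V)}{\log^3(2M)}\le\mathcal R(\V)\le C\log(2M)\,\mathcal E(\V).
\]
\end{theorem}
\begin{proof} See Appendix \ref{ap6}. \end{proof}

\begin{remark}
Fix $K$, and take $m=\lceil\nu^2D^2/(K\ep_K^2)\rceil$ and $\beta=4\ep_KK^2/D^2$. These values do not depend on the network, and an agent can compute its level from the messages it has received. Apply Theorem \ref{th1} to the past of one agent. As soon as some algorithm designed for the network could guarantee that agent an error below $\ep_K/200$, the quorum method guarantees it $7\ep_K$. The ruler method, in contrast, needs its chain to be chosen in advance.
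\end{remark}

\begin{remark}
Minibatching cannot replace the quorum method. Take $K$ generations of calls forming $K$ trees, in which every non-leaf call has $K$ immediate predecessors. Let $\delta=2$, $L=\infty$ and $\nu=G\sqrt K$. Since $Q_K\geq K$, the error is at most $7GD/\sqrt K$. In any chain of minibatches, however, all batches after the first lie on one path with fewer than $K$ calls. The resulting layered graph has $Q_K\le1$, so its error is at least $cGD$ by Theorem \ref{th1}(b).
\end{remark}

\section{Examples}

We evaluate the formulas on three patterns.

\subsection{Intermittent Communication}

Let $N$ agents make $H$ sequential calls in each of $R$ rounds, and share all answers after each round.

\begin{proposition}\label{pr1}
If $\delta=2$ and \eqref{nondeg} holds, then
\[
\mathcal R(\V)\asymp\min\Big\{\ep_R+\frac{\nu D}{\sqrt{NHR}},\ \ep_{HR}+\frac{\nu D}{\sqrt{HR}}\Big\}.
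\]
\end{proposition}
\begin{proof} See Appendix \ref{ap7}. \end{proof}

For $G=\infty$, this is the rate of \cite{inter} without the loss of $\log^2N$ in the lower bound.

\subsection{A One-Way Ring}

Let $N\le T$ agents make one call in each of $T$ rounds. After each round, every agent sends only to its successor on a ring.

\begin{proposition}\label{pr2}
Let $G=\nu=D=1$ and $L=\infty$. Then
\[
\mathcal R(\V)=\tilde\Theta\big(T^{-1/2}+(NT)^{-(\delta-1)/\delta}\big).
\]
The same rate holds with all-to-all communication.
\end{proposition}
\begin{proof} See Appendix \ref{ap7}. \end{proof}

For $\delta=3/2$, the value used in the ring simulation of \cite{sun}, $\sqrt T$ agents reach the noiseless exponent $1/2$. A single agent has exponent $1/3$, and the convex guarantee of \cite{sun} has exponent below $1/6$.

\subsection{The Order of the Batches}

Let $K=2^J$. Consider $K$ layers of parallel calls, of sizes $\lceil w_k^{q/2}\rceil$, where each layer sees all earlier layers. In $\V_1$ the layers come in the order $k=1,\dots,K$. In $\V_2$ the same layers are sorted by size.

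\begin{proposition}\label{pr3}
The quorum depths of $\V_1$ and $\V_2$ agree within a factor of two for every $m$. Nevertheless, for $G=\nu=D=1$ and $L=\infty$,
\[
\mathcal R(\V_1)=\tilde\Theta(K^{-1/2}),\qquad\mathcal R(\V_2)=\tilde\Omega(K^{-\delta/4}).
\]
\end{proposition}
\begin{proof} See Appendix \ref{ap7}. \end{proof}

Thus a monotone batch schedule, which costs only a constant under bounded variance, can cost a power of $K$ under heavy tails.

\section{Conclusions}

We determined the minimax error of stochastic convex optimization with a common objective on every oracle graph. Quorum depth gives the answer up to constants under bounded variance, and ruler chains give it up to logarithms under heavy-tailed noises. It remains open to remove the logarithms for $\delta<2$, to attain that rate without knowing the graph, and to find the corresponding formula for different local objectives.

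\appendix

\subsection{Proof of Theorem \ref{th1}(a)}\label{ap1}

Put $A_k=k(k+1)/2$, so that $A_k\alpha_k=k$ and $A_k\alpha_k^2\le2$. Let $\ell_x(u)=f(x)+\nabla f(x)^\top(u-x)$, which is at most $f(u)$.

\begin{lemma}\label{le1}
Let $k\le K$, $\ep\ge\ep_K$ and $\beta=4\ep K^2/D^2$. For $y,z,z'\in\R^n$, put $x=(1-\alpha_k)y+\alpha_kz$ and $y'=(1-\alpha_k)y+\alpha_kz'$. Then
\[
A_kf(y')\le A_{k-1}f(y)+k\ell_x(z')+\frac\beta4\Vert z'-z\Vert^2+K\ep .
\]
\end{lemma}
\begin{proof}
Let $s=\Vert z'-z\Vert$, so that $\Vert y'-x\Vert=\alpha_ks$. By Assumption \ref{as1},
\[
A_k(f(y')-\ell_x(y'))\le\min\{2GKs,Ls^2\}.
\]
If $\ep\ge LD^2/K^2$, then $L\le\beta/4$. Otherwise $\ep\ge GD/\sqrt K$, and
\[
2GKs-\beta s^2/4\le4G^2K^2/\beta=G^2D^2/\ep\le K\ep .
\]
Finally, $A_k\ell_x(y')=A_{k-1}\ell_x(y)+k\ell_x(z')$ and $\ell_x(y)\le f(y)$.
\end{proof}

Treat the output as a call of level $K+1$. For a call $v$ of level $k+1$, define
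\[
\Phi_v=A_k(f(y_v)-f(\theta^*))+\frac\beta2\Vert z_v-\theta^*\Vert^2 .
\]
Let $k\geq1$ and let $u$ range over the parents of $v$. Put
\[
c_u=z_u-\frac k\beta\nabla f(x_u),\qquad z'_u=c_u+z_v-\bar c,
\]
and $y'_u=(1-\alpha_k)y_u+\alpha_kz'_u$. The $z'_u$ average to $z_v$, and the $y'_u$ average to $y_v$. The function $k\ell_{x_u}(\cdot)+\frac\beta2\Vert\cdot-z_u\Vert^2$ equals $\frac\beta2\Vert\cdot-c_u\Vert^2$ plus a constant. Therefore
\begin{align*}
&k\ell_{x_u}(z'_u)+\frac\beta2\Vert z'_u-z_u\Vert^2\le kf(\theta^*)+\frac\beta2\Vert\theta^*-z_u\Vert^2\\
&\qquad\qquad+\frac\beta2\big(\Vert z_v-\bar c\Vert^2-\Vert\theta^*-c_u\Vert^2\big).
\end{align*}
Apply Lemma \ref{le1} to $(y_u,z_u,z'_u)$ and average over $u$. By the convexity of $f$ and of the squared norm,
\begin{align}
\Phi_v\le{}&\bar\Phi+K\ep-\frac\beta4\Vert z_v-\bar z\Vert^2\notag\\
&+\frac\beta2\big(\Vert z_v-\theta^*\Vert^2+\Vert z_v-\bar c\Vert^2-\Vert\theta^*-\bar c\Vert^2\big).\label{phi}
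\end{align}
The last term equals $\beta(\bar c-z_v)^\top(\theta^*-z_v)$.

Let $\bar\xi$ be the average of $g_u-\nabla f(x_u)$, so that $z_v=\PO[\bar c-k\bar\xi/\beta]$. By the projection inequality, that term is at most $k\bar\xi^\top(\theta^*-z_v)$. Young's inequality turns \eqref{phi} into
\[
\Phi_v\le\bar\Phi+K\ep+k\bar\xi^\top(\theta^*-\bar z)+\frac{k^2}\beta\Vert\bar\xi\Vert^2 .
\]
The states of level $k$ depend only on seeds of lower levels. Given those seeds, the noises of the $m$ parents are independent and centered. Since $K^2\nu^2/(\beta m)\le K\ep/4$, we obtain $\E\Phi_v\le\E\bar\Phi+\frac54K\ep$.

At level $1$, $\Phi_v\le2\ep K^2$. By induction, the output has $\E\Phi\le\frac{13}4\ep K^2$. Dividing by $A_K\ge K^2/2$ completes the proof.

\subsection{Proof of Theorem \ref{th2}(a)}\label{ap2}

The gradient of $\Vert\cdot\Vert^\delta$ is $(\delta-1)$-H\"older with constant $2^{2-\delta}\delta$ \cite{power}. Hence, for a fixed vector $a$ and a centered random vector $\xi$,
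\begin{equation}
\E\Vert a+\xi\Vert^\delta\le\Vert a\Vert^\delta+2\E\Vert\xi\Vert^\delta.\label{vbe}
\end{equation}

\begin{lemma}\label{le2}
Let $(\xi_t)$ be a finite martingale difference sequence whose conditional $\delta$-th moments are bounded by constants $b_t$. Let $X_1,\dots,X_5$ be its sums over five fixed disjoint index sets, each satisfying $\sum b_t\le b^\delta$. Then their median $\hat X$ satisfies $\E\Vert\hat X\Vert^2\le Cb^2$.
\end{lemma}
\begin{proof}
Let $X_i(t)$ be the $i$-th partial sum at time $t$, and let $r_i(t)$ be the sum of the remaining $b_s$ in its index set. Put $Y_i(t)=\Vert X_i(t)\Vert^\delta+2r_i(t)$. At most one $Y_i$ changes at each step. By \eqref{vbe}, the product of any three of them is a supermartingale. Thus the product of any three of the $\Vert X_i\Vert^\delta$ has expectation at most $8b^{3\delta}$.

Let $\rho$ be the third largest of the $\Vert X_i\Vert$. Summing over the ten triples gives $\E\rho^{3\delta}\le80b^{3\delta}$. Since $3\delta>2$, we get $\E\rho^2\le Cb^2$.

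Three of the vectors have norm at most $\rho$. So the ball selected around $\hat X$ has radius at most $2\rho$, and it contains one of these three. Hence $\Vert\hat X\Vert\le3\rho$.
\end{proof}

Put $e_k=\hat s_k-s_k$ and $E_k=\hat S_k-S_k$. Each of the five estimates of $S_k$ uses the same number $n'$ of samples at each of $w_k$ points. Whether or not $n_k=0$, we have $n'\ge\frac12\mu w_k^{q/2-1}$. The median commutes with translations, so Lemma \ref{le2} applies with
\[
b=\frac{K\nu}{n'}(w_kn')^{1/\delta}\le2K\nu\mu^{-1/q}\sqrt{w_k}.
\]
For $e_k$, it applies with $b\le K\nu\mu^{-1/q}$. Since
\begin{equation}
\sum_{k=1}^Kw_k=K(J+2)/2,\label{sumw}
\end{equation}
it follows that
\begin{equation}
\sum_{k=1}^K\E\big[\Vert e_k\Vert^2+\Vert E_k\Vert^2\big]\le C(J+1)K^3\nu^2\mu^{-2/q}.\label{errors}
\end{equation}

The next step is deterministic. If $z'=\PO[z-s/b]$, $b>0$ and $u\in\Omega$, the projection inequality gives
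\begin{equation}
s^\top(z'-u)\le\frac b2\big(\Vert u-z\Vert^2-\Vert u-z'\Vert^2-\Vert z'-z\Vert^2\big).\label{three}
\end{equation}
Let $I=(r,r']\subset(0,K]$ be an integer interval with $r'=r+2^j$, where $2^j$ divides $r$. Define
\begin{align*}
\Psi_I(u)&=A_{r'}f(y_{r'})-A_rf(y_r)-\sum_{k\in I}k\ell_{x_k}(u),\\
R_I&=\sum_{k\in I}\Big(K\ep+\frac{\Vert e_k\Vert^2}{2\beta}\Big)+\frac{J+1}{2\beta}\sum_{r<k<r'}\Vert E_k\Vert^2 .
\end{align*}
We prove by induction on $j$ that
\begin{equation}
\Psi_I(u)\le\frac{\beta_j}2\Vert u-z_r\Vert^2+R_I\quad\text{for all }u\in\Omega.\label{claim}
\end{equation}

For $I=\{k\}$, Lemma \ref{le1} gives
\[
\Psi_I(u)\le s_k^\top(p_k-u)+\frac\beta4\Vert p_k-z_{k-1}\Vert^2+K\ep .
\]
Write $s_k=\hat s_k-e_k$ and apply \eqref{three} to $\hat s_k$. Then \eqref{claim} follows from $e_k^\top(u-p_k)\le\frac\beta2\Vert u-p_k\Vert^2+\frac1{2\beta}\Vert e_k\Vert^2$.

Now let $I$ have length $2^{j+1}$, halves $I_1,I_2$ and midpoint $k=r+2^j$. Then $w_k=2^j$, so $S_k=\sum_{t\in I_1}s_t$ and $z_k=\PO[z_r-\hat S_k/\beta_{j+1}]$. Since $\Psi_{I_1}$ is affine,
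\[
\Psi_I(u)=\Psi_{I_1}(z_k)+\Psi_{I_2}(u)+S_k^\top(z_k-u).
\]
Apply the induction hypothesis to the first two terms and \eqref{three} to $\hat S_k$. Dropping a nonpositive multiple of $\Vert z_k-z_r\Vert^2$, we get
\begin{align*}
\Psi_I(u)\le{}&\frac{\beta_{j+1}}2\Vert u-z_r\Vert^2+R_{I_1}+R_{I_2}\\
&+E_k^\top(u-z_k)-\frac{\beta}{2(J+1)}\Vert u-z_k\Vert^2 .
\end{align*}
The second line is at most $(J+1)\Vert E_k\Vert^2/(2\beta)$. This proves \eqref{claim}.

Take $I=(0,K]$ and $u=\theta^*$. Using $\beta_J\le2\beta$ and \eqref{errors},
\begin{align*}
&A_K\E[f(y_K)-f(\theta^*)]\\
&\quad\le\beta D^2+K^2\ep+\frac{C(J+1)^2K^3\nu^2}{\beta\mu^{2/q}}\le CK^2\ep .
\end{align*}
Dividing by $A_K\ge K^2/2$ completes the proof.

\subsection{The Hard Instances}\label{ap3}

Both lower bounds use one construction. Fix integers $P,m\ge1$ and slopes $\sigma_1,\dots,\sigma_P\in(0,\sigma]$. Put
\[
\Delta=\frac{D}{(2\sum_j\sigma_j^{-2})^{1/2}},\quad\gamma=\frac\Delta{4P},\quad r=\frac\gamma{4\sigma},
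\]
and
\begin{equation}
L_0=2\sigma/r=32P\sigma^2/\Delta.\label{L0}
\end{equation}
Note that $\Delta\le\sigma D$ and $r\le D$.

Let $U$ be an $n\times d$ matrix with $d=P(2m-1)$ orthonormal columns $u_{j,l}$. They form $P$ blocks, indexed by $j$, of $2m-1$ columns each. Define
\begin{align*}
h_j(x)&=\frac{\sigma_j}{\sqrt m}\max_{|S|=m}\sum_{l\in S}u_{j,l}^\top x,\\
F(x)&=\max\Big\{\max_j\,(h_j(x)-j\gamma),\ 2\sigma(\Vert x\Vert-D)_+-\Delta\Big\},\\
f_U(x)&=\min_p\Big\{F(p)+\frac{L_0}2\Vert x-p\Vert^2\Big\}.
\end{align*}
The function $F$ is convex and $2\sigma$-Lipschitz. Its Moreau envelope $f_U$ is convex and $2\sigma$-Lipschitz, has an $L_0$-Lipschitz gradient, and has the same minimum and minimizers. The point
\[
\theta^*=-\sum_{j,l}\frac{\Delta}{\sigma_j\sqrt m}u_{j,l}
\]
has norm at most $D$ and attains the minimum $-\Delta$. So Assumption \ref{as1} holds whenever $2\sigma\le G$ and $L_0\le L$.

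Let $p=p(x)$ attain the minimum defining $f_U(x)$. Then $f_U(x)\ge F(p)$ and $\nabla f_U(x)=L_0(x-p)\in\partial F(p)$. In particular, $\Vert x-p\Vert\le r$. Call block $j$ \emph{active} if $h_j(p)-j\gamma=F(p)$.

The subdifferential rule for a maximum gives $\nabla f_U(x)=Us+tp$ with $t\ge0$, where $Us$ collects the contributions of the active blocks. Substituting $p=x-\nabla f_U(x)/L_0$, we obtain
\begin{equation}
\nabla f_U(x)=Ua+bx,\qquad\sum_{j}\frac{\Vert a_j\Vert}{\sigma_j}\le1.\label{grad}
\end{equation}
Here $(a,b)=(s,t)/(1+t/L_0)$, and the $j$-th block $a_j$ of $a$ vanishes unless block $j$ is active. By rotational symmetry, $(a,b)$ can be chosen as a measurable function of $(U^\top x,\Vert x\Vert)$.

Our oracles have the form $g(x,\omega)=U\tilde a+bx$. Each $\tilde a_{j,l}$ is $a_{j,l}$ times a function of $\omega$ with mean one, so $g$ is unbiased. A call \emph{reveals} the column $u_{j,l}$ if $\tilde a_{j,l}\ne0$. Regard the output as one more query that follows all calls. A block is \emph{open at $v$} if the predecessors of $v$ have revealed at least $m$ of its columns.

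\begin{lemma}\label{le3}
Let $n$ be sufficiently large and let $U$ be uniformly distributed. For every algorithm, with probability at least $3/4$ both of the following hold.

(i) A call reveals a column of block $j$ only if blocks $1,\dots,j-1$ are open at that call.

(ii) If some block is not open at the output, then $f_U(\hat x)-f_U(\theta^*)\ge\Delta/2$.
\end{lemma}
\begin{proof}
We first show that queries are almost orthogonal to unrevealed columns. Fix all randomness except $U$, and fix a call or the output $v$. Execute only its predecessors, in an order compatible with $\prec$, and then $v$. After each query $x$, record $U^\top x$ and the revealed columns. This record determines the answers, and hence the next query. Let $\mathcal H_t$ be the span of the first $t$ queries and the columns they reveal.

Given the first $t$ records, the law of $U$ is invariant under orthogonal maps that fix $\mathcal H_t$ pointwise. This follows by induction. The next query $x$ is determined, and conditioning on $U^\top x$ preserves invariance under the maps that also fix $x$. The indices to be revealed are then determined, and conditioning on these columns preserves invariance under the maps that also fix them.

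Let $\eta_t$ be the normalized component of the $t$-th query orthogonal to $\mathcal H_{t-1}$, or zero if that component vanishes. The invariance gives
\[
\E\Vert U^\top\eta_t\Vert^2\le\frac d{n-M-d}.
\]
Put $\kappa=r/(16D)$. For large $n$, Markov's inequality and a union bound show that, with probability at least $3/4$, $\sum_t\Vert U^\top\eta_t\Vert^2\le\kappa^2$ for all $M+1$ choices of $v$. Assume this event.

Write $x_v=\eta+\eta'$, where $\eta$ lies in the span of the $\eta_t$, and $\eta'$ lies in the span of the columns revealed before $v$. The nonzero $\eta_t$ are orthonormal, so $\Vert U^\top\eta\Vert\le\kappa\Vert\eta\Vert$. Also $\Vert x_v\Vert\ge\Vert(I-UU^\top)\eta\Vert\ge\Vert\eta\Vert/2$. Hence the unrevealed coordinates of $U^\top x_v$ have total norm at most $2\kappa\Vert x_v\Vert$.

We now prove (i) and (ii) by induction along $\prec$. Let $p=p(x_v)$. If $\Vert x_v\Vert>4D$, then $\Vert p\Vert>3D$ and
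\[
2\sigma(\Vert p\Vert-D)-\Delta>\sigma\Vert p\Vert\ge h_j(p)\quad\text{for all }j.
\]
So no block is active, nothing is revealed, and $f_U(x_v)\ge0$.

Suppose $\Vert x_v\Vert\le4D$. The unrevealed coordinates of $U^\top p$ then have norm at most $3r/2$. If all blocks are open at $v$, there is nothing to prove. Otherwise let $j$ be the first block that is not open. It has at least $m$ unrevealed columns, so
\[
h_j(p)\ge-3\sigma r/2=-3\gamma/8 .
\]
Block $j$ is not open at any predecessor of $v$ either. By induction, no column of a block $i>j$ has been revealed before $v$. Thus $h_i(p)\le3\gamma/8$, and $h_i(p)-i\gamma<h_j(p)-j\gamma$. No such block is active, which proves (i). Moreover,
\[
f_U(x_v)\ge F(p)\ge-3\gamma/8-P\gamma\ge-\Delta/2,
\]
which proves (ii).
\end{proof}

A lower bound on the error averaged over $U$ holds for some fixed $U$, and therefore bounds $\mathcal R(\V)$.

\subsection{Proof of Theorem \ref{th1}(b)}\label{ap4}

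Let $\ep$ be the minimum in the statement. In Appendix \ref{ap3}, take the given $m$, $P=K$ and $\sigma_j=\sigma=\ep\sqrt K/(46D)$. Then $\Delta=\ep/(46\sqrt2)$ and $2\sigma\le G$. By \eqref{L0}, $L_0\le\ep K^2/D^2\le L$.

Let $\omega$ be uniform on $\{1,\dots,2m-1\}$, and put
\[
\tilde a_{j,l}=(2m-1)\,\mathbf 1[\omega=l]\,a_{j,l}.
\]
By \eqref{grad}, the variance is $2(m-1)\Vert a\Vert^2\le2(m-1)\sigma^2\le\nu^2$. Each call reveals at most one column of each block.

Assume the event of Lemma \ref{le3}. We claim that $\lambda(v)\ge k+1$ whenever blocks $1,\dots,k$ are open at $v$. This is clear for $k=0$. If block $k$ is open at $v$, then $m$ distinct predecessors have revealed columns of it. By (i), blocks $1,\dots,k-1$ are open at each of them. By induction their levels are at least $k$, and the claim follows.

In the same way, if block $K$ were open at the output, then $m$ calls would have level at least $K$. This contradicts $Q_m<K$. By (ii), the expected error is at least $3\Delta/8\ge\ep/200$.

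\subsection{Proof of Theorem \ref{th2}(b)}\label{ap5}

Let $\ep$ be the minimum in the statement. Put $\Gamma=3+\lceil2\log_2M\rceil$, so that $\Gamma!\ge4M^2$. In Appendix \ref{ap3}, take $m=1$ and $P=\Gamma K$. Split the blocks into $K$ consecutive groups of $\Gamma$ blocks. For a block $j$ in group $k$, put
\[
\sigma_j=\frac\sigma{\sqrt{w_k}},\qquad\pi_j=\min\Big\{1,\frac1{\mu w_k^{q/2}}\Big\},
\]
where
\[
\sigma=\frac{\ep\sqrt K}{32D\,\Gamma^{3/2}\sqrt{J+2}}.
\]
Then $2\sigma\le G$. By \eqref{sumw} and \eqref{L0},
\[
\Delta=\frac\ep{32\Gamma^2(J+2)},\qquad L_0=\frac{\ep K^2}{D^2}\le L .
\]

Let $\omega$ be uniform on $[0,1]$, and put $\tilde a_j=\mathbf 1[\omega\le\pi_j]\,a_j/\pi_j$. The $L^\delta$ norm of $\mathbf 1[\omega\le\pi_j]/\pi_j-1$ is zero if $\pi_j=1$. Otherwise it is at most $2\pi_j^{-1/q}=2\mu^{1/q}\sqrt{w_k}$. By Minkowski's inequality and \eqref{grad}, the noise has $L^\delta$ norm at most $2\sigma\mu^{1/q}\le\nu$.

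An \emph{interval} of $\V$ is a set $\{v:u\preceq v\preceq u'\}$ with $u\preceq u'$. Call an interval $B$ \emph{lucky} if it contains $\Gamma$ calls with $\omega_v\le1/|B|$. This has probability at most
\[
\binom{|B|}{\Gamma}|B|^{-\Gamma}\le\frac1{\Gamma!}.
\]
There are at most $M^2$ intervals. So with probability at least $1/2$, no interval is lucky and the event of Lemma \ref{le3} holds. Assume both.

Suppose block $P$ is open at the output. Applying (i) backwards gives calls $v_1\prec\dots\prec v_P$ such that $v_j$ reveals block $j$. In particular, $\omega_{v_j}\le\pi_j$. Let $B_k$ be the interval from $v_{(k-1)\Gamma+1}$ to $v_{k\Gamma}$. Then $B_1\prec\dots\prec B_K$.

Since there is no $(K,\mu)$-ruler chain, $|B_k|<\mu w_k^{q/2}$ for some $k$. For the $\Gamma$ blocks of that group, $\pi_j<1/|B_k|$. So $B_k$ is lucky, a contradiction. By (ii), the expected error is at least $\Delta/4$, which is the stated bound.

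\subsection{Proof of Theorem \ref{th3}}\label{ap6}

We use $\ep_{K'}\le4\ep_K$ for $K/2\le K'\le K$.

(a) The upper bound is Theorem \ref{th1}(a) with $K=Q_m$. For the lower bound, put $m(K)=\lceil\nu^2D^2/(K\ep_K^2)\rceil$. Let $K$ be the smallest positive integer with $Q_{m(K)}<K$. It exists because $Q_m\le M$. By \eqref{nondeg}, $m(1)\le M$, so $K\ge2$. Theorem \ref{th1}(b) gives $\mathcal R(\V)\ge\ep_K/200$. For $m=m(K-1)$ we have $Q_m\ge K-1$. Hence the right side of \eqref{rate2} is at most $2\ep_{K-1}\le8\ep_K$.

(b) Let $K$ be the smallest power of two with $\nu D\mu_K^{-1/q}K^{-1/2}>\ep_K$. Since $\mu_1=M$, and $\mu_K=0$ for $K>M$, we have $2\le K\le2M$. Choose $\mu$ with $\nu D\mu^{-1/q}K^{-1/2}=\ep_K$. Then $\mu>\mu_K$, and Theorem \ref{th2}(b) gives $\mathcal R(\V)\ge c\,\ep_K/\log^3(2M)$. By minimality, $\mathcal E(\V)\le2\ep_{K/2}\le8\ep_K$.

For the upper bound, let $K\le M$ attain the minimum in \eqref{rated}. If $K\ge8$, apply Theorem \ref{th2}(a) with $K/8$ iterations and $\mu=\mu_K$.

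If $K<8$, let all calls query $0$, and let $\bar g$ be the mean answer. By \eqref{vbe}, $\E\Vert\bar g-\nabla f(0)\Vert\le2\nu M^{-1/q}$. Let $\hat x$ minimize $\bar g^\top x$ over $\{x\in\Omega:\Vert x\Vert\le D\}$. Then
\begin{align*}
f(\hat x)&\le\ell_0(\hat x)+2\ep_1\\
&\le f(\theta^*)+2D\Vert\bar g-\nabla f(0)\Vert+2\ep_1 .
\end{align*}
By \eqref{nondeg}, the expected error is at most $6\ep_1\le96\ep_K$.

\subsection{Proofs of Propositions \ref{pr1}--\ref{pr3}}\label{ap7}

\emph{Proposition \ref{pr1}.} We have $Q_{NH}\ge R$ and $Q_1=HR$, which gives the upper bound in view of \eqref{rate2}.

Each level up to $Q_m$ contains at least $m$ calls, so $mQ_m\le NHR$. Let $k$ be the highest level reached before some round. For a call in this round, all predecessors of level above $k$ belong to the same agent and the same round. An agent therefore needs $jm$ earlier calls in the round to reach level $k+1+j$. Hence $Q_m\le R(1+H/m)$.

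If $m\ge H$, then $Q_m\le2R$ and $mQ_m\le NHR$. If $m<H$, then $Q_m\le mQ_m\le2HR$. Substituting the two cases into \eqref{rate2} gives the lower bound.

\emph{Proposition \ref{pr2}.} On any network with $N$ agents and $T$ rounds, $\mu_K>0$ implies $K\le T$. The last batch of the chain gives $\mu_KK^{q/2}\le NT$. Thus $\mathcal E(\V)\ge T^{-1/2}+(NT)^{-1/q}$.

On the ring, with agent indices taken modulo $N$, the set
\[
\{(i+a,\,t+a+a'):0\le a<r,\ 0\le a'<r'\},\quad r\le N,
\]
has $rr'$ calls and spans fewer than $r+r'$ rounds. It has a least and a greatest element, so such sets can be placed one after another to form a chain. Taking $r=\min\{N,\lceil\sqrt b\rceil\}$, a batch of size at least $b\ge1$ takes $C(\sqrt b+b/N)$ rounds.

At most $K/2^j$ indices have $w_k=2^j$. A $(K,1)$-ruler chain therefore fits into
\[
C\log(2K)\big(K+K^{q/4}+K^{q/2}/N\big)
\]
rounds. Since $N\le T$, we can take $K=\tilde\Theta(\min\{T,(NT)^{2/q}\})$, and then $\mathcal E(\V)\le2K^{-1/2}$. The same chain exists under all-to-all communication. Theorem \ref{th3}(b) gives the result.

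\emph{Proposition \ref{pr3}.} In a layered graph with layer sizes $b_t$, $Q_m$ counts the groups obtained by greedily merging consecutive layers until each group has at least $m$ calls. Put $\Sigma=\sum_t\min\{1,b_t/m\}$. Each group contributes between $1$ and $2$ to $\Sigma$, and the remainder contributes less than $1$. So $Q_m\le\Sigma<2Q_m+1$. Since $\Sigma$ does not depend on the order, the first claim follows.

The graph $\V_1$ has depth $K$ and is a $(K,1)$-ruler chain. Hence $\mathcal E(\V_1)\asymp K^{-1/2}$.

The graph $\V_2$ consists of $J+1$ consecutive phases. Phase $j$ has at most $K/2^j$ layers and at most $2K2^{j(q/2-1)}$ calls. Let $\Lambda$ be the smallest power of two with $\Lambda\ge J+1$. Consider any $(K',\mu)$-ruler chain in $\V_2$. If $K'<\Lambda$, then $\ep_{K'}\ge\Lambda^{-1/2}$.

Otherwise, cut the chain into $\Lambda$ consecutive pieces of $K'/\Lambda$ batches. At most $J$ pieces meet more than one phase, so some piece lies within a single phase $j$. Its length and the size of its last batch give
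\[
K'/\Lambda\le K/2^j,\qquad\mu(K'/\Lambda)^{q/2}\le2K2^{j(q/2-1)}.
\]
With $s=\sqrt{2^j/K}$, it follows that
\[
\ep_{K'}+\frac1{\mu^{1/q}\sqrt{K'}}\ge\frac c{\sqrt\Lambda}\Big(s+\frac{s^{2/q-1}}{\sqrt K}\Big)\ge\frac{cK^{-\delta/4}}{\sqrt\Lambda}.
\]
The last step holds because the second term in the parentheses is nonincreasing in $s$ and equals the first at $s=K^{-\delta/4}$. Theorem \ref{th3}(b) completes the proof.

\end{document}
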